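# Interior-point algorithms with polylogarithmic dependence on the handicap for horizontal linear complementarity problems over a fixed number of symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cartesian $P_*(\kappa)$ horizontal linear complementarity problem over a product of $m$ symmetric cones of total rank $r$. From a well-centred strictly feasible pair $(x^0,s^0)$, the algorithms of Darvay and Rigó reach complementarity gap $\varepsilon$ in $O((1+\kappa)\sqrt r\log(\langle x^0,s^0\rangle/\varepsilon))$ full Nesterov–Todd steps. Under the same hypotheses, and with any search direction from their class, we give an algorithm that takes
$$O\Big((Cm^5\log H)^{m-1}\sqrt r\,\log\frac{H\langle x^0,s^0\rangle}{\varepsilon}\Big),\qquad H=100\,m(1+4\kappa)r,$$
such steps, where $C$ is an absolute constant. The steps are taken on auxiliary monotone problems of rank $r+1$. For fixed $m$, the dependence on $\kappa$ is polylogarithmic and the dependence on the rank remains $\sqrt r$ up to logarithms. The bound is exponential in $m$ and gives no improvement for the classical linear complementarity problem, where $m=r$.

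**Keywords.** Horizontal linear complementarity problem; Cartesian product of symmetric cones; handicap; low-rank correction; interior-point algorithms

## 1. Introduction

Kojima et al. [14] showed that interior-point algorithms (IPAs) solve linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices in a number of iterations proportional to $1+\kappa$. The least admissible $\kappa$ is called the handicap. De Klerk and E.-Nagy [8] proved that it can be exponential in the size of the data, so it can dominate the iteration bound.

The Cartesian $P_*(\kappa)$-property carries this theory over to a product of $m$ symmetric cones, see Luo and Xiu [17] and Lesaja et al. [16]. Asadi et al. [3] introduced the symmetric cone horizontal LCP (SCHLCP) in this setting, and further IPAs for it appeared in [2, 4]. Darvay and Rigó [7] used the algebraically equivalent transformation (AET) technique of [6], with a modification of the function class of Illés et al. [13]. Their main result [7, Theorem 5.1] gives the bound
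$$O\Big((1+\kappa)\sqrt r\,\log\frac{\langle x^0,s^0\rangle}{\varepsilon}\Big)\tag{1.1}$$
on the number of full Nesterov–Todd (NT) steps, for each function of the class.

Two recent papers reduce the influence of the handicap for LCPs over the nonnegative orthant of $\mathbb R^n$. E.-Nagy and Végh [9] replace $\kappa$ by the best handicap attainable through diagonal rescaling. Ma, Végh and Vladu [19] decrease the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations, and they point to a logarithmic dependence as a further goal. Both bounds still grow like a power of a handicap.

We show that, for a fixed number $m$ of cones, (1.1) can be replaced by
$$O\Big(\log^{m-1}\big((2+\kappa)r\big)\,\sqrt r\,\log\frac{(2+\kappa)r\langle x^0,s^0\rangle}{\varepsilon}\Big).\tag{1.2}$$
The cones may have any rank and need not be irreducible. As far as we know, this is the first bound for these problems that is polylogarithmic in $\kappa$ for every fixed $m$. Given $m$ and $c>0$, it improves even on (1.1) with $(1+\kappa)^c$ in place of $1+\kappa$, once $\kappa$ exceeds a polylogarithmic function of $r$. Theorem 5.1 covers all $m$, but its bound is exponential in $m$. For small $\kappa$ or large $m$ the earlier bounds can be better.

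The algorithm rests on a structural fact. After a small regularization and a reweighting of the blocks, the problem becomes monotone when we add a block-diagonal operator of rank at most $m^2$ per block. This rank depends neither on $r$ nor on $\kappa$. The monotone problems are solved by the IPAs of [7], and the correction is cancelled by a search in a space whose dimension is bounded in terms of $m$.

Several ingredients come from earlier work. If the maximum of several quadratic forms is nonnegative, then some convex combination of them has few negative eigenvalues. This is due to Yuan [23] for two forms and to Chen and Yuan [5] for three. General index bounds of this kind occur in second-order optimality conditions [1]. We need a constructive version, and we obtain one by adapting the method of simplices of Yamnitsky and Levin [22]. Cutting planes were used to search for rescalings in [9]. Our low-dimensional search combines the ellipsoid method for monotone problems [18] with the nesting used for contraction maps in [11].

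Section 2 introduces the problem and the facts that we take from [7]. Section 3 constructs the low-rank correction. The algorithm is stated in Section 4 and analysed in Section 5, and Section 6 lists open questions. The Appendix collects the tools from Euclidean Jordan algebras.

## 2. The Cartesian $P_*(\kappa)$-SCHLCP and full NT steps

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of nonzero Euclidean Jordan algebras, with dimension $n$, rank $r$, identity $e$ and cone of squares $\mathcal K$. We write $x^{(i)}$ for the $i$th block of $x$ and $\succeq$ for the order defined by $\mathcal K$. We use $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, and $\|\cdot\|$ denotes the Frobenius norm and the induced operator norm. Logarithms are natural. As in [7], computations are in exact real arithmetic.

Given linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, we look for $(x,s)$ with
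$$Qx+Rs=q,\qquad x,s\succeq0,\qquad\langle x,s\rangle=0.\tag{SCHLCP}$$
Put $\psi(t)=t+4\kappa\max\{t,0\}$. The pair $(Q,R)$ has the *Cartesian $P_*(\kappa)$-property* if
$$Qx+Rs=0\quad\Longrightarrow\quad\sum_{i=1}^m\psi\big(\langle x^{(i)},s^{(i)}\rangle\big)\ge0.\tag{2.1}$$
For $\kappa=0$ the problem is called monotone. The function $\psi$ is positively homogeneous and satisfies
$$\psi(t+t')\ge\psi(t)+t'\qquad(t'\ge0).\tag{2.2}$$

Let $\mathcal F^+$ be the set of pairs with $Qx+Rs=q$ and $x,s\succ0$. For $x,s\succ0$, let $w$ be the NT scaling point, defined by $P(w)s=x$, where $P$ is the quadratic representation. Set
$$u=P(w)^{-1/2}x=P(w)^{1/2}s,\qquad\chi(x,s)=\frac{\lambda_{\max}(u)}{\lambda_{\min}(u)}.$$
Then $\langle x,s\rangle=\|u\|^2$.

We fix a function $\varphi$ from the AET class of [7]. Thus $0\le\xi<1$, the function $\varphi$ is continuously differentiable with $\varphi'>0$ on $(\xi^2,\infty)$, and there are $L_1,L_2>0$ such that $f(t)=(\varphi(1)-\varphi(t^2))/(t\varphi'(t^2))$ satisfies
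$$|f(t)|\le2L_1|1-t^2|,\qquad-\frac{L_2}4f(t)^2\le1-t^2-tf(t)\le\frac14f(t)^2\qquad(t>\xi).\tag{2.3}$$
An example is $\varphi(t)=\sqrt t$.

For $\mu>0$ let $v=u/\sqrt\mu$ and $\delta(x,s;\mu)=\|f(v)\|/2$. A *full NT step* adds to $(x,s)$ the solution of
$$Q\Delta x+R\Delta s=0,\qquad P(w)^{-1/2}\Delta x+P(w)^{1/2}\Delta s=\sqrt\mu\,f(v).$$
With $L_3=\max\{1,L_2\}$ and $L_4=\max\{L_1,1/4\}$, the parameters of [7] for $\kappa=0$ are
$$\tau=\frac{\sqrt{1-\xi^2}}{4L_4(L_3+2)},\qquad\theta_r=\frac{\tau}{4L_4\sqrt r}.$$
We call $(x,s)\in\mathcal F^+$ *$\mu$-centred* if $\lambda_{\min}(v)>\xi$ and $\delta(x,s;\mu)\le\tau$.

**Proposition 2.1** ([7, Lemmas 5.3, 5.6, 5.9 and 5.10] with $\kappa=0$). *Consider a monotone problem of rank $r$ and a $\mu$-centred pair with proximity $\delta$. A full NT step yields a pair $(x^+,s^+)$ that is both $\mu$-centred and $(1-\theta_r)\mu$-centred, and*
$$\delta(x^+,s^+;\mu)\le L_1(L_3+2)\delta^2\le\delta/4.$$

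The second condition in (2.3) gives $|1-t|\le|f(t)|+L_3f(t)^2/4$. Since $\tau\le1/(L_3+2)$, every $\mu$-centred pair satisfies
$$\|e-v\|\le2\delta+L_3\delta^2\le\min\{\delta/\tau,\ 4/5\}.\tag{2.4}$$
In particular $\chi(x,s)\le9$. The starting points allowed in [7] are $\mu^0$-centred, whatever the value of $\kappa$.

## 3. Monotonicity after a low-rank correction

Assume (2.1). Let $\bar\kappa=m(1+4\kappa)$ and $H\ge100\bar\kappa r$. All our parameters are powers of $H$, with exponents that we have not optimized:
$$\nu=H^{-2},\quad\gamma=H^{-8},\quad\sigma=H^{-9},\quad\rho=\sigma^{-6},\quad D=\sigma^{-8},\quad E=D^{7m}.\tag{3.1}$$

Fix $(x,s)\in\mathcal F^+$ with $\chi(x,s)\le H$. Taking $\mu=\lambda_{\max}(u)^2$ and $v=u/\sqrt\mu$, we have
$$H^{-1}e\preceq v\preceq e,\qquad\mu\le\langle x,s\rangle.\tag{3.2}$$
Let $\mathcal L=\{(\hat x,\hat s):QP(w)^{1/2}\hat x+RP(w)^{-1/2}\hat s=0\}$. The pair
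$$\big(\sqrt\mu\,P(w)^{1/2}\hat x,\ \sqrt\mu\,P(w)^{-1/2}\hat s\big)\tag{3.3}$$
satisfies the linear equation of (SCHLCP) exactly when $(\hat x,\hat s)\in(v,v)+\mathcal L$. Since $P(w)$ is self-adjoint and block diagonal, the inequality in (2.1) holds on $\mathcal L$.

We regularize $\mathcal L$ by the invertible map
$$\Gamma(\hat x,\hat s)=\frac1{1+\gamma}(\hat x+\gamma\hat s,\ \hat s+\gamma\hat x).$$
It has norm one and fixes $(v,v)$. Its inverse is
$$\Gamma^{-1}(X,S)=(X,S)+\frac\gamma{1-\gamma}(X-S,\ S-X).\tag{3.4}$$

**Lemma 3.1.** *The subspace $\Gamma\mathcal L$ is the graph $\{(z,Mz):z\in\mathcal V\}$ of an operator with $\|M\|\le1/\sigma$. The forms $\beta_i(z)=\langle z^{(i)},(Mz)^{(i)}\rangle$ satisfy*
$$\sum_i\psi(\beta_i(z))\ge3\sigma\|z\|^2,\qquad\max_i\beta_i(z)\ge3\sigma\|z\|^2.\tag{3.5}$$

*Proof.* Let $(X,S)=\Gamma(\hat x,\hat s)$ with $(\hat x,\hat s)\in\mathcal L$, and put $t_i=\langle X^{(i)},S^{(i)}\rangle$. Then
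$$(1+\gamma)^2t_i=(1+\gamma^2)\langle\hat x^{(i)},\hat s^{(i)}\rangle+\gamma\big(\|\hat x^{(i)}\|^2+\|\hat s^{(i)}\|^2\big).$$
From (2.1), (2.2) and $\|\Gamma\|=1$ we get $\sum_i\psi(t_i)\ge\frac\gamma2(\|X\|^2+\|S\|^2)$. Hence $\max_it_i\ge0$, and the sum is at most $\bar\kappa\max_it_i$. As $\gamma/(2\bar\kappa)\ge3\sigma$, it follows that
$$\|X\|\|S\|\ge\max_it_i\ge3\sigma(\|X\|^2+\|S\|^2).$$
In particular $\|S\|\le\|X\|/\sigma$, so $(X,S)\mapsto X$ is injective on $\Gamma\mathcal L$. It is bijective because $\dim\mathcal L\ge n$. The remaining claims follow from the inequalities above. □

Consequently, $\Gamma$ maps $(v,v)+\mathcal L$ onto the set $S=MX+c$, where $c=v-Mv$. Note that $\|c\|\le2\sqrt r/\sigma$.

The next lemma computes the block weights. Its cuts come from vectors that are orthogonal with respect to all the forms, so that every nonnegative combination of them is realized by a single vector.

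**Lemma 3.2.** *Let $A_1,\dots,A_m$ be self-adjoint operators on $\mathcal V$ with $\|A_i\|\le\Lambda$, and suppose that $\max_i\langle z,A_iz\rangle\ge\|z\|^2$ for all $z$. One can compute $\pi\in\mathbb R^m$ with $\pi\ge0$ and $\sum_i\pi_i=1$ such that $\sum_i\pi_iA_i$ has at most $m^2$ negative eigenvalues. This takes $O(m^3\log(m(1+\Lambda)))$ rounds of $O(m^2n^3)$ operations each.*

*Proof.* Write $g(z)=(\langle z,A_iz\rangle)_{i=1}^m$, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector. For $j=1,\dots,m$ we maintain $z_j\in\mathcal V$ and a nonnegative $p_j\in\mathbb R^m$. With $G_j=g(z_j)+p_j$, they satisfy:

- (a) $\langle z_j,A_iz_l\rangle=0$ for all $i$ and all $j\ne l$;
- (b) $\sum_jG_j=\mathbf 1$;
- (c) $\det(G_1,\dots,G_m)\ge1$.

Initially $z_j=0$ and $p_j$ is the $j$th unit vector.

*One round.* Solve $\pi^TG_j=1/m$ for $j=1,\dots,m$. By (b), $\sum_i\pi_i=1$. The subspace
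$$U=\{z:\langle z,A_iz_j\rangle=0\text{ for all }i,j\}$$
has codimension at most $m^2$. If $\pi\ge0$ and $\sum_i\pi_iA_i$ is positive semidefinite on $U$, we stop.

Otherwise we find $z\in U$ and $p\ge0$ such that $h=g(z)+p$ satisfies $\pi^Th<0$. If some $\pi_i<0$, take $z=0$ and let $p$ be the $i$th unit vector. If not, take $p=0$ and obtain $z$ by diagonalizing the form on $U$ by congruence. Write $h=\sum_jc_jG_j$. Then $\sum_jc_j<0$.

Some $c_j$ is positive. Indeed, suppose not, and put $y=\sum_j\sqrt{|c_j|}\,z_j$. By (a) and $z\in U$, for both signs,
$$0=h+\sum_j|c_j|G_j=g(z\pm y)+p+\sum_j|c_j|p_j.$$
Thus $g(z\pm y)\le0$, which forces $z=y=0$ and then $p=0$. This contradicts $\pi^Th<0$.

Rescale $z$ and $p$ so that $\max_jc_j=c_k=1$, and let $\alpha=1/(2m^2)$. We update
$$z_k\leftarrow\sqrt{1-\alpha}\,z_k+\sqrt\alpha\,z,\qquad p_k\leftarrow(1-\alpha)p_k+\alpha p,$$
$$z_j\leftarrow\sqrt{1-\alpha c_j}\,z_j,\qquad p_j\leftarrow(1-\alpha c_j)p_j\qquad(j\ne k).$$
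Then $G_k$ becomes $(1-\alpha)G_k+\alpha h$, and $G_j$ becomes $(1-\alpha c_j)G_j$ for $j\ne k$. Properties (a) and (b) are preserved. Since $c_k=1$, the determinant is multiplied by $\prod_{j\ne k}(1-\alpha c_j)$.

Let $t\le m-1$ be the sum of the positive $c_j$ with $j\ne k$. The negative $c_j$ sum to less than $-(t+1)$. Hence the product is at least
$$(1-\alpha t)(1+\alpha(t+1))\ge1+\alpha-\alpha^2m^2=1+\frac1{4m^2}.$$

*Number of rounds.* By (a) and (b), $g(\sum_j\pm z_j)=\sum_jg(z_j)\le\mathbf 1$ for every choice of signs. Hence $\|\sum_j\pm z_j\|^2\le1$, and averaging over the signs gives $\sum_j\|z_j\|^2\le1$. The entries of $G_j$ and of $\sum_{l\ne j}G_l$ are therefore at least $-\Lambda$. By (b), the entries of $G_j$ lie in $[-\Lambda,1+\Lambda]$. Hadamard's inequality bounds the determinant by $(\sqrt m(1+\Lambda))^m$, which gives the stated number of rounds. □

**Proposition 3.1.** *In $O(m^5n^3\log H)$ operations one can compute weights $\omega_i\in[1,\bar\kappa]$ and subspaces $W_i\subseteq\mathcal V_i$, with $\dim W_i\le m^2$ and $W_m=\{0\}$, that have the following property. Let $\Omega$ multiply the $i$th block by $\omega_i$, and let $\Pi$ be the orthogonal projection onto $W=W_1\times\dots\times W_m$. Then*
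$$N=\Omega M+\rho\Pi\quad\text{satisfies}\quad\langle z,Nz\rangle\ge\sigma\|z\|^2\ \text{ for all }z,\qquad\|N\|\le2\rho.\tag{3.6}$$

*Proof.* Define self-adjoint operators $A_i$ by
$$\sigma\langle z,A_iz\rangle=\sum_j\beta_j(z)+4\kappa m\,\beta_i(z)-2\sigma\|z\|^2.$$
Since $\max_i\beta_i\ge0$, we have $\sum_j\beta_j+4\kappa m\max_i\beta_i\ge\sum_j\psi(\beta_j)$. By (3.5), Lemma 3.2 applies, with $\Lambda=\sigma^{-3}$. Set $\omega_i=1+4\kappa m\pi_i$ and $B=\sigma\sum_i\pi_iA_i$. Then $B$ has at most $m^2$ negative eigenvalues, and
$$\langle z,Bz\rangle=\langle z,\Omega Mz\rangle-2\sigma\|z\|^2.$$

If $z\ne0$ is supported on block $m$, then $\beta_i(z)=0$ for $i<m$, so (3.5) gives $\beta_m(z)\ge3\sigma\|z\|^2$. Thus $B$ is positive definite on $\mathcal V_m$. Its Schur complement $B'$ on the first $m-1$ blocks has at most $m^2$ negative eigenvalues. Moreover, $\langle z,Bz\rangle\ge\langle z',B'z'\rangle$, where $z'$ consists of the first $m-1$ blocks of $z$.

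Diagonalize $B'$ by congruence, as $\langle z',B'z'\rangle=\sum_ld_l\langle y_l,z'\rangle^2$. At most $m^2$ coefficients $d_l$ are negative. For $i<m$, let $W_i$ be spanned by the blocks $y_l^{(i)}$ with $d_l<0$. Then $B$ is positive semidefinite on $W^\perp$.

Finally, write $z=z_0+z_1$ with $z_1=\Pi z$. Since $\|\Omega M\|\le\sigma^{-2}$,
$$\begin{aligned}\langle z,Nz\rangle&\ge2\sigma\|z_0\|^2-2\sigma^{-2}\|z_0\|\|z_1\|+(\rho-\sigma^{-2})\|z_1\|^2\\&\ge\sigma\|z_0\|^2+(\rho-\sigma^{-2}-\sigma^{-5})\|z_1\|^2\ \ge\ \sigma\|z\|^2.\end{aligned}$$
The bound on $\|N\|$ is immediate. □

Weights alone cannot remove a large handicap, even for $m=3$. The following example is a block analogue of [9, Proposition 1.6].

**Example 3.1.** Take $a\ge1$ and unit vectors $b_i\in\mathcal V_i$, with indices modulo 3. Let $Qx+Rs=0$ be the system
$$s^{(i)}=x^{(i)}+at_{i+1}b_i,\qquad t_i=\langle b_i,x^{(i)}\rangle.$$
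Then $\langle x^{(i)},s^{(i)}\rangle\ge p_i:=t_i^2+at_it_{i+1}$. If $t\ne0$, we may normalize so that $t_1=\max_i|t_i|=1$, and then every $p_i\ge-a$. If $p_1<1/2$, then $t_2<-1/(2a)$. If also $p_2<t_2^2/2$, then $t_3>1/(4a^2)$ and $p_3\ge t_3^2$. In all cases $\max_ip_i\ge1/(16a^4)$, so (2.1) holds with $\kappa=8a^5$.

Now multiply each $s^{(i)}$ by some $\omega_i>0$, and suppose that the result satisfies (2.1) with parameter $\kappa'$. Choosing $x^{(i)}=-ab_i/2$, $x^{(i+1)}=b_{i+1}$ and $x^{(i+2)}=0$ gives $(1+4\kappa')\omega_{i+1}\ge\omega_ia^2/4$. The product of these three inequalities yields $1+4\kappa'\ge a^2/4$.

## 4. The new interior-point algorithm

For $y\in W$, let $X(y)\succ0$ be the solution of
$$NX+\Omega c-\rho y=\nu X^{-1}.\tag{4.1}$$
It exists and is unique, because the sum of $N$ and the subdifferential of $-\nu\log\det$ is maximal monotone and strongly monotone [21, Chapter 12]. Define $F:W\to W$ by $F(y)=y-\Pi X(y)$. Then (4.1) reads
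$$\Omega\big(MX(y)+c\big)-\rho F(y)=\nu X(y)^{-1}.\tag{4.2}$$
At a zero of $F$ the correction cancels, and we obtain a weighted central point of the regularized problem. One subroutine evaluates $X(y)$, and a second one finds the zero.

**Subroutine $\mathrm{Centre}(y)$.** Put $h=\Omega c-\rho y$. Following the artificial-variable construction of [15], consider the problem over $\mathcal K\times\mathbb R_+$ in the pair $((X,t),(S,t'))$ with equations
$$S=NX+te+h,\qquad t'=(r+1)E^4-\operatorname{tr}X.\tag{4.3}$$
Let $l$ be the least positive integer for which $\bar\mu=\nu(1-\theta_{r+1})^{-l}$ satisfies $E^{10}/\bar\mu<\min\{\tau/L_1,\,1-\xi^2\}$.

1. Start from $X=E^4e$ and $t=\bar\mu/E^4$, with barrier parameter $\bar\mu$.
2. Take $l$ full NT steps, multiplying the parameter by $1-\theta_{r+1}$ after each.
3. Take $\lceil3\log E\rceil$ full NT steps with parameter $\nu$, and return $X$.

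**Subroutine $\mathrm{Search}_j(a)$.** Here $0\le j\le m-1$ and $a\in W_1\times\dots\times W_j$. We identify $W$ with $W_1\times\dots\times W_{m-1}$ and put $\eta_j=D^{-2-7j}$. The call $\mathrm{Search}_{m-1}(a)$ returns $a$.

For $1\le j\le m-1$, the call $\mathrm{Search}_{j-1}(a)$ runs the central-cut ellipsoid method in $W_j$, starting from the ball of radius $D^{4j}$ about the origin. In dimension one this is bisection. At the current centre $b$ it proceeds as follows.

1. If $\|b\|>D^{4j}$, set $g=b$ and go to step 4.
2. Compute $y=\mathrm{Search}_j(a,b)$, and let $g$ be the $j$th block of $y-\Pi\,\mathrm{Centre}(y)$.
3. If $\|g\|\le6D^5\eta_j$, return $y$.
4. Update the ellipsoid, keeping the half-space $\{b':\langle g,b'-b\rangle\le0\}$.

If $W_j=\{0\}$, then $g=0$ and the call returns at its first centre.

---

**Algorithm 4.1: IPA with low-rank corrections for the Cartesian $P_*(\kappa)$-SCHLCP**

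*Input:* $(x^0,s^0)\in\mathcal F^+$, an accuracy $\varepsilon>0$, the parameter $\kappa$ and the function $\varphi$.

Set $H=\max\{100\bar\kappa r,\ \chi(x^0,s^0)\}$, choose the parameters (3.1), and set $(x,s)=(x^0,s^0)$.

**while** $\langle x,s\rangle>\varepsilon$ **do**

1. Compute $w,\mu,v,M,c$ as in Section 3.
2. Compute $\Omega,W,N$ by Proposition 3.1.
3. Set $y=\mathrm{Search}_0()$, $X=\mathrm{Centre}(y)$ and $S=MX+c$.
4. Set $(\hat x,\hat s)=\Gamma^{-1}(X,S)$, and replace $(x,s)$ by the pair (3.3).

**end**

---

One pass through the loop is called a *phase*.

## 5. Complexity analysis

Lemmas 5.1–5.5 concern a phase that starts from $(x,s)\in\mathcal F^+$ with $\chi(x,s)\le H$. Constants in $O_\varphi(\cdot)$ depend only on $\xi,L_1,L_2$. We begin with the monotone subproblems.

**Lemma 5.1.** *If $y\in W$ and $\|y\|\le D^{4m}$, then $\mathrm{Centre}(y)$ takes $O_\varphi(m\sqrt r\log H)$ full NT steps and returns $X$ with $\|X-X(y)\|\le1/E$.*

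*Proof.* By (3.1) and (3.6), we have $\|N\|\le E$, $\|h\|\le E$ and $\langle z,Nz\rangle\ge\|z\|^2/E$. Solutions of the homogeneous version of (4.3) satisfy $\langle X,S\rangle+tt'=\langle X,NX\rangle\ge0$. Hence (4.3) is a monotone problem of rank $r+1$. Denote its identity by $\tilde e$ and its scaled vector by $\tilde v$.

At the start, $tt'=\bar\mu$ and
$$X\circ S=E^4S=\bar\mu e+E^4(E^4Ne+h).$$
The last term has norm at most $E^{10}<\bar\mu$. So $S\succ0$ and $\|\tilde e-\tilde v^2\|\le E^{10}/\bar\mu$. By (2.3) and the choice of $l$, the starting pair is $\bar\mu$-centred. Also $l=O_\varphi(\sqrt r\log E)$ and $\log E=O(m\log H)$, which gives the step count.

By Proposition 2.1, the pair is $\nu$-centred after $l$ steps, and each later step divides $\delta$ by at least 4. By (2.4), the final pair satisfies $\|\tilde e-\tilde v\|\le E^{-3}$. In particular $tt'\le2$.

Let $\bar X=X(y)$ and $Z=X-\bar X$. Taking the inner product of (4.1) with $\bar X$ gives $\|\bar X\|^2/E\le r+E\|\bar X\|$, so $\|\bar X\|\le2E^2$. Since $S-\nu\bar X^{-1}=NZ+te$, Lemma A.1(ii) yields
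$$\|Z\|^2/E+t\operatorname{tr}Z\le\langle Z,S-\nu\bar X^{-1}\rangle\le E^{-6}.\tag{5.1}$$
Furthermore, $\operatorname{tr}Z=(r+1)E^4-t'-\operatorname{tr}\bar X\ge E^4-t'$. Hence (5.1) gives $tE^4\le tt'+E^{-6}\le3$, and therefore $|t\operatorname{tr}Z|\le3E^{-4}\sqrt r\|Z\|\le E^{-3}\|Z\|$. Using (5.1) again, we obtain
$$\|Z\|^2/E\le E^{-6}+E^{-3}\|Z\|,$$
which implies $\|Z\|\le1/E$. □

Next we show that $F$ is a uniform $P$-function, in the block version of the notion of Moré [20]. This step uses that $\Pi$ is block diagonal.

**Lemma 5.2.** *For $y,y'\in W$, put $\Delta y=y-y'$, $\Delta X=X(y)-X(y')$ and $\Delta F=F(y)-F(y')$. Then $\|\Delta X\|\le\sigma^{-7}\|\Delta y\|$, and*
$$\|\Delta F\|\le D\|\Delta y\|,\qquad\max_i\langle\Delta y^{(i)},\Delta F^{(i)}\rangle\ge\|\Delta y\|^2/D.\tag{5.2}$$

*Proof.* In each block, $\Delta X$ has a nonpositive inner product with $X(y)^{-1}-X(y')^{-1}$, by (J2) in the Appendix. Hence (4.1) and (3.6) give $\sigma\|\Delta X\|^2\le\rho\langle\Delta X,\Delta y\rangle$. Both Lipschitz bounds follow.

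Suppose that $\|\Delta X\|\ge\|\Delta y\|/(2\sqrt m)$. By (3.5) there is an $i$ with $\omega_i\beta_i(\Delta X)\ge\sigma\|\Delta X\|^2$. Block $i$ of (4.2) then gives $\rho\langle\Delta X^{(i)},\Delta F^{(i)}\rangle\ge\sigma\|\Delta X\|^2$. Since $\Delta y=\Delta F+\Pi\Delta X$ and $\Delta F^{(i)}\in W_i$,
$$\langle\Delta y^{(i)},\Delta F^{(i)}\rangle=\|\Delta F^{(i)}\|^2+\langle\Delta X^{(i)},\Delta F^{(i)}\rangle\ge\frac{\sigma^7}{4m}\|\Delta y\|^2\ge\frac{\|\Delta y\|^2}D.$$

Otherwise, choose $i$ with $\|\Delta y^{(i)}\|\ge\|\Delta y\|/\sqrt m$. Then $\|\Delta X\|\le\|\Delta y^{(i)}\|/2$, so
$$\langle\Delta y^{(i)},\Delta F^{(i)}\rangle\ge\tfrac12\|\Delta y^{(i)}\|^2\ge\frac{\|\Delta y\|^2}{2m}\ge\frac{\|\Delta y\|^2}D.\qquad\square$$

When $\Delta y\ne0$, a maximizing index in (5.2) has both $\Delta y^{(i)}\ne0$ and $\Delta F^{(i)}\ne0$. We use this observation several times.

Fix the first $j$ blocks of $y$ to be $a$, and regard the remaining blocks of $F$ as a function of the remaining blocks of $y$. By (5.2), this function is continuous and multiplies distances by at least $1/D$. It is therefore injective with closed range. Its range is open by invariance of domain, so it is bijective. Hence there is a unique point $Y_j(a)\in W$ whose first $j$ blocks are $a$ and at which $F^{(i)}=0$ for all $i>j$. In particular, $F$ has a unique zero $y^*=Y_0$.

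**Lemma 5.3.** *Let $X^*=X(y^*)$ and $S^*=MX^*+c$. Then*
$$S^*=\nu\Omega^{-1}(X^*)^{-1},\qquad\|X^*\|+\|S^*\|\le H^2,\qquad X^*,S^*\succeq H^{-5}e,\qquad\|y^*\|\le H^2.$$

*Proof.* The identity is (4.2) at $y^*$, and it shows that $S^*\succ0$. We have $M(X^*-v)=S^*-v$. Hence $\beta_i(X^*-v)=a_i-b_i$, where
$$a_i=\langle X^{*(i)},S^{*(i)}\rangle+\|v^{(i)}\|^2,\qquad b_i=\langle v^{(i)},X^{*(i)}+S^{*(i)}\rangle.$$
These numbers are nonnegative, and $\sum_ia_i\le2r$. By (3.5) and (2.2),
$$0\le\sum_i\psi(a_i-b_i)\le2r(1+4\kappa)-\sum_ib_i.$$
So $\langle v,X^*+S^*\rangle\le H$, and (3.2) gives $\operatorname{tr}(X^*+S^*)\le H^2$. This proves the norm bound. By the identity, all eigenvalues of $X^*$ and $S^*$ are at least $\nu/(\bar\kappa H^2)\ge H^{-5}$. Finally, $y^*=\Pi X^*$. □

**Lemma 5.4.** *The call $\mathrm{Search}_0()$ returns $y$ with $\|y-y^*\|\le D^{-2}$. Each ellipsoid run in the recursion examines at most*
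$$T=1+22m^3(m^2+1)\log D=O(m^5\log H)$$
*centres. The returned point and all arguments of $\mathrm{Centre}$ have norm at most $D^{4m}$.*

*Proof.* By step 1, the $i$th block of every argument and every output of Search has norm at most $D^{4i}$. This proves the last claim, so Lemma 5.1 applies to every call of Centre.

We show by downward induction on $j$ that each call $\mathrm{Search}_j(a)$ returns a point within $\eta_j$ of $Y_j(a)$. For $j=m-1$ we have $Y_j(a)=a$. Assume the claim for some $j\ge1$, and consider a call $\mathrm{Search}_{j-1}(a)$.

*The function seen by the ellipsoid method.* For two distinct values of $Y_j$, the maximizing index in (5.2) is at most $j$. Thus $\|\Delta y\|^2/D\le\|\Delta y^{(\le j)}\|\cdot D\|\Delta y\|$, so $Y_j$ is $D^2$-Lipschitz. The same holds for $Y_{j-1}$.

Put $\Phi(b)=F^{(j)}(Y_j(a,b))$, and let $b^*$ be the $j$th block of $Y_{j-1}(a)$. Then $Y_j(a,b^*)=Y_{j-1}(a)$, $\Phi(b^*)=0$, and $\Phi$ is $D^3$-Lipschitz. For the points $Y_j(a,b)$ and $Y_j(a,b^*)$ with $b\ne b^*$, the maximizing index must be $j$. Therefore
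$$\langle\Phi(b),b-b^*\rangle\ge\frac{\|Y_j(a,b)-Y_{j-1}(a)\|^2}D\ge\frac{\|b-b^*\|^2}D.\tag{5.3}$$
By the Cauchy–Schwarz inequality,
$$\|Y_j(a,b)-Y_{j-1}(a)\|\le D\|\Phi(b)\|.\tag{5.4}$$
By the induction hypothesis, (5.2) and Lemma 5.1, the vector computed in step 2 satisfies
$$\|g-\Phi(b)\|\le D\eta_j+1/E\le2D\eta_j.\tag{5.5}$$

*Correctness.* If the call returns $y$ in step 3, then $\|\Phi(b)\|\le8D^5\eta_j$. By (5.4),
$$\|y-Y_{j-1}(a)\|\le\eta_j+8D^6\eta_j\le\eta_{j-1}.$$

*Termination.* Let $\mathcal B$ be the ball of radius $\eta_j/D^2$ about $b^*$. The point $y^*$ is a value of $Y_{j-1}$, and $\|y^*\|\le D$ by Lemma 5.3. Since $\|a\|\le2D^{4j-4}$, we get
$$\|b^*\|\le D+D^2(2D^{4j-4}+D)\le D^{4j}-1.$$
So $\mathcal B$ lies in the initial ball and survives the cuts from step 1.

Consider any other cut, and put $t=\|b-b^*\|$. Then $6D^5\eta_j<\|g\|\le D^3t+2D\eta_j$. This gives $t\ge4D^2\eta_j$ and $\|g\|\le2D^3t$. By (5.3) and (5.5), $\langle g,b-b^*\rangle\ge t^2/(2D)$. Hence, for $b'\in\mathcal B$,
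$$\langle g,b'-b\rangle\le2D\eta_jt-\frac{t^2}{2D}\le0.$$
Thus every ellipsoid contains $\mathcal B$. In dimension $k\ge1$, a central cut multiplies the volume by at most $\exp(-1/(2k+2))$, see [12, Chapter 3]. The ratio of the initial radius to the radius of $\mathcal B$ is $D^{11j+4}\le D^{11m}$, and $k\le m^2$. So there are at most $T-1$ cuts. □

The next lemma transfers the result back to the original problem.

**Lemma 5.5.** *The phase produces a pair $(x^+,s^+)$ with*
$$(x^+,s^+)\in\mathcal F^+,\qquad\chi(x^+,s^+)\le H,\qquad\langle x^+,s^+\rangle\le\langle x,s\rangle/H.\tag{5.6}$$

*Proof.* Since $S=MX+c$ holds exactly, $(\hat x,\hat s)\in(v,v)+\mathcal L$, and so $Qx^++Rs^+=q$. Lemmas 5.1, 5.2 and 5.4 give
$$\|X-X^*\|\le1/E+\sigma^{-7}D^{-2}\le\sigma^2,\qquad\|S-S^*\|\le\sigma.$$
By Lemma 5.3, $\|X-S\|\le2H^2$. Then (3.4) shows that $\|\hat x-X^*\|$ and $\|\hat s-S^*\|$ are at most $\sigma+4\gamma H^2\le H^{-5}/2$. Using Lemma 5.3 again, we get
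$$\tfrac12X^*\preceq\hat x\preceq2X^*,\qquad\tfrac12S^*\preceq\hat s\preceq2S^*.$$
In particular $x^+,s^+\succ0$.

Since $S^*=\nu\Omega^{-1}(X^*)^{-1}$ and inversion reverses the order, we have $\frac\nu{4\bar\kappa}\hat x^{-1}\preceq\hat s\preceq4\nu\hat x^{-1}$. Applying $\sqrt\mu\,P(w)^{-1/2}$ and (J1) gives
$$\frac{\nu\mu}{4\bar\kappa}(x^+)^{-1}\preceq s^+\preceq4\nu\mu\,(x^+)^{-1}.$$
By Lemma A.1(i), $\chi(x^+,s^+)\le4\sqrt{\bar\kappa}\le H$ and $\langle x^+,s^+\rangle\le4\nu\mu r\le\mu/H$. The claim now follows from (3.2). □

**Theorem 5.1.** *Let $(Q,R)$ have the Cartesian $P_*(\kappa)$-property on a product of $m$ Euclidean Jordan algebras with total rank $r$ and dimension $n$, and let $\varphi$ satisfy (2.3). Let $(x^0,s^0)\in\mathcal F^+$, $0<\varepsilon<\langle x^0,s^0\rangle$ and*
$$H=\max\{100\,m(1+4\kappa)r,\ \chi(x^0,s^0)\}.$$
*Then Algorithm 4.1 returns $(x,s)\in\mathcal F^+$ with $\langle x,s\rangle\le\varepsilon$ after at most*
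$$\mathcal N=C_\varphi\,(Cm^5\log H)^{m-1}\sqrt r\,\log\frac{H\langle x^0,s^0\rangle}\varepsilon\tag{5.7}$$
*full NT steps on monotone problems of rank $r+1$. Here $C$ is absolute, and $C_\varphi$ depends only on $\xi,L_1,L_2$. The remaining work consists of one NT scaling per phase and $O(n^3\mathcal N)$ arithmetic operations and square roots.*

*If the starting pair satisfies the hypotheses of [7, Algorithm 4.1 and Theorem 5.1], then $H=100\,m(1+4\kappa)r$. In that case, (5.7) gives (1.2) for fixed $m$ and $\varphi$.*

*Proof.* By Lemma 5.5 and induction, every phase starts from a pair in $\mathcal F^+$ with $\chi\le H$. The number of phases is at most
$$\left\lceil\frac{\log(\langle x^0,s^0\rangle/\varepsilon)}{\log H}\right\rceil\le\frac{\log(H\langle x^0,s^0\rangle/\varepsilon)}{\log H}.$$
By Lemma 5.4, a phase calls Centre at most $1+T+\dots+T^{m-1}\le2T^{m-1}$ times. By Lemma 5.1, each call takes $O_\varphi(m\sqrt r\log H)$ steps. Multiplying these three bounds and using $m\le2^{m-1}$ gives (5.7).

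In one phase, forming $M$ costs $O(n^3)$ operations, and Proposition 3.1 costs $O(m^5n^3\log H)$. There are at most $2T^{m-1}$ ellipsoid updates, each costing $O(n^2)$. Summed over the phases, this is $O(n^3\mathcal N)$. The last assertion follows from (2.4), which gives $\chi(x^0,s^0)\le9$. □

The number of cones may also grow slowly. The factor $(Cm^5\log H)^{m-1}$, which takes the place of $1+\kappa$, is $\kappa^{o(1)}$ whenever $m\log(m\log H)=o(\log\kappa)$.

**Corollary 5.1.** *Under the hypotheses of Theorem 5.1, the bound (5.7) can be achieved, with larger constants, without knowing $\kappa$.*

*Proof.* Start with the trial value $H'=\max\{100mr,\chi(x^0,s^0)\}$. Run each phase with $H'$ and with the parameter $\kappa'$ defined by $100m(1+4\kappa')r=H'$. Reject the phase if an operation is undefined, if a loop exceeds the length proved above, or if the output violates (5.6) for $H'$. After a rejection, square $H'$ and repeat from the same pair.

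If $H'\ge H$, then $\kappa'\ge\kappa$ and no rejection occurs. So $H'\le H^2$ throughout. A phase with trial value $H'$ therefore takes
$$O_\varphi\big((2Cm^5\log H)^{m-1}\sqrt r\,\log H'\big)$$
steps. The values $\log H'$ sum to at most $2\log H$ over the rejected phases. By (5.6), they sum to at most $\log(H^2\langle x^0,s^0\rangle/\varepsilon)$ over the accepted ones. □

## 6. Conclusions and further research

For a fixed number of symmetric cones and a given strictly feasible pair, the Cartesian $P_*(\kappa)$-SCHLCP can be solved to gap $\varepsilon$ with polylogarithmic dependence on $\kappa$. The number of full NT steps remains of order $\sqrt r$ up to logarithms and is linear in $\log(1/\varepsilon)$. Any function from the AET class of [7] can be used, and $\kappa$ need not be known.

The constants are large, and the analysis assumes exact arithmetic, so we make no claim about practical performance or bit complexity. The main question left open is whether the exponent of $\log H$ can be made independent of $m$, at the cost of a factor depending only on $m$. A bound that is also polynomial in $m$ would give the logarithmic dependence on the handicap for general sufficient LCPs discussed in [19].

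## Appendix

We use the following standard facts, for which we refer to [10]. They hold in $\mathcal V$ and in each factor $\mathcal V_i$.

- **(J1)** For $a\succ0$, the operator $P(a)$ is self-adjoint, positive definite and block diagonal, and it maps $\mathcal K$ onto itself. Moreover, $P(a)^{\pm1/2}=P(a^{\pm1/2})$, and $(P(a)x)^{-1}=P(a)^{-1}x^{-1}$ for $x\succ0$.
- **(J2)** The function $-\log\det$ is a convex barrier for $\mathcal K$ with gradient $-x^{-1}$. Hence $\langle x-y,x^{-1}-y^{-1}\rangle\le0$ for $x,y\succ0$. Also, $0\prec x\preceq y$ implies $y^{-1}\preceq x^{-1}$.
- **(J3)** We have $-\|x\|e\preceq x\preceq\|x\|e$ for all $x$. If $x,y\succeq0$, then $\langle x,y\rangle\ge0$ and $\|x\|\le\operatorname{tr}x$.

**Lemma A.1.** *Let $x,s\succ0$, and let $w$ and $u$ be as in Section 2.*

*(i) If $\alpha x^{-1}\preceq s\preceq\alpha'x^{-1}$, then all eigenvalues of $u^2$ lie in $[\alpha,\alpha']$.*

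*(ii) For $\bar x\succ0$ and $\nu>0$, we have $\langle x-\bar x,\,s-\nu\bar x^{-1}\rangle\le\|u-\sqrt\nu\,e\|^2$.*

*Proof.* (i) Applying $P(w)^{1/2}$ and (J1) gives $\alpha u^{-1}\preceq u\preceq\alpha'u^{-1}$. Now compare coefficients in a Jordan frame of $u$.

(ii) Put $z=P(w)^{-1/2}\bar x\succ0$. By (J1), the left-hand side equals
$$\langle u-z,\,u-\nu z^{-1}\rangle=\|u\|^2+\nu r-\langle u,\,z+\nu z^{-1}\rangle.$$
Since $z+\nu z^{-1}\succeq2\sqrt\nu\,e$ and $u\succ0$, this is at most $\|u\|^2+\nu r-2\sqrt\nu\operatorname{tr}u=\|u-\sqrt\nu\,e\|^2$. □
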